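# How Much Proximity Does Generalizable Reinforcement Learning Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that each environment in a family can be solved on its own, and that one policy does well in all of them. When can we efficiently match that policy? Malik, Li and Ravikumar showed that optimality from the initial state (Weak Proximity) is not enough, while optimality from every state (Strong Proximity) is enough if the transitions are shared and deterministic. They suggested that a necessary and sufficient condition lies in between. We identify it.

We give the shared policy an arbitrary tolerance $\gamma(s)$ at each state of the tree of histories, and allow stochastic transitions that differ between environments. Let $\Gamma_n$ be the least tolerance accumulated at a set of checkpoints that cuts the tree into pieces of width $n$. For horizon $H$ and any class $\Pi$ containing the shared policy, error $\Gamma_n+\epsilon$ is attainable with $O(H^2n\log|\Pi|/\epsilon^2)$ episodes and an optimal value oracle. Conversely, for every tree and every $\gamma$, error $\Gamma_n-\epsilon$ requires $\Omega(\epsilon^2n/H)$ queries for some class of at most $n$ linear policies. The lower bound holds even if the learner may ask arbitrary yes/no questions about individual environments.

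## 1 Introduction

A common way to build a general reinforcement learning (RL) agent is to solve many environments separately and then extract one policy from the solutions. The second step can be much harder than the first. Each environment may have many good solutions, of which very few work elsewhere.

Malik, Li and Ravikumar [MLR21] made this precise through two conditions. Under *Weak Proximity*, one policy is nearly optimal from the initial state of every environment, and they proved that generalization can still take exponentially many queries. Under *Strong Proximity*, that policy is nearly optimal from every state. For this case they gave an efficient algorithm, provided that all environments have the same deterministic transitions. They suggested that an exact condition lies between the two, with the reservation that stronger ways of solving individual environments might change the answer.

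The gap between the conditions is wide. A shared policy may recover well from some mistakes and badly from others, and the environments may have different dynamics. This leads to our question.

> **Where, and how accurately, must the environments agree on a policy for generalization to be tractable?**

**Our Contributions.** We describe agreement by a *profile* $\gamma$, which bounds the suboptimality of the shared policy at each state. Weak and Strong Proximity are two particular profiles. To every profile we attach explicit numbers $\Gamma_n$, defined by cutting the tree of histories at checkpoints. We prove the following.

- **A lower bound for every profile.** No learner improves on error $\Gamma_n$ with substantially fewer than $n$ queries. This holds for any single-environment oracle whose answers have polynomially many bits, and it persists under test-time adaptation.
- **A matching upper bound.** Error $\Gamma_n$ is attained with about $n$ ordinary episodes and a value oracle. Transitions may be stochastic, unknown and different in every environment. The two error bounds agree without any multiplicative loss.
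- **A necessary and sufficient condition.** Generalization is tractable exactly when $\Gamma_n$ is small for polynomial $n$. We call this *Checkpoint Proximity*.

The condition is much weaker than Strong Proximity. On a binary tree, the shared policy may be arbitrarily bad at a random half of the states and generalization remains tractable. Any larger constant fraction makes it exponentially hard.

**Organization.** Section 2 reviews earlier work, Section 3 defines the model, Section 4 states the results, and Section 5 discusses their limits. The proofs are in Appendices A to D.

## 2 Related Work

**Generalization Across Environments.** The closest work is [MLR21], whose settings and value oracle we adopt. Irpan and Song [IS19] proposed a shared optimal policy as a design principle for generalization benchmarks. Ye et al. [YCWD23] study how much pre-training can reduce test-time regret. These works do not characterize which kinds of agreement make generalization tractable.

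**Learning From Value Oracles.** Our algorithm combines potential-based shaping [NHR99], the reduction to online learning in AggreVaTe [RB14], and the EXP4 estimator [ACFS02]. When every state is a checkpoint, it is essentially AggreVaTe run across environments. Sun, Bagnell and Boots [SBB18] showed that a fixed lookahead reduces the damage done by a uniformly inaccurate oracle. We choose the lookahead state by state, and prove that the best such choice is optimal among all algorithms. Other sufficient conditions for learning from experts appear in [CLOZ24, VMH+26].

**Agnostic Policy Learning.** Our width counts the leaves of a trajectory tree [KMN99]. Jia et al. [JLRSS23] use a related quantity, spanning capacity, to characterize policy learning with a generative model. They also show that expert values remove the dependence on this capacity if the expert belongs to the class, and may fail to do so otherwise. Li et al. [LLS+26] obtain sharp online thresholds by splitting trajectories at states where policies meet again. These works constrain the policy class and take the worst case over environments. We constrain the environments and take the worst case over classes.

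**Communication Complexity.** The last step of our lower bound is a hide-and-seek problem in the sense of Shamir [Sha14]. Lemma 4 is a form of the distributed data processing inequality of Braverman et al. [BGMNW16], and we include a proof to obtain explicit constants. The new part of the lower bound is the construction in Lemmas 1 to 3.

## 3 Problem Formulation

**Notation & Preliminaries.** States record their histories, so they form a tree $\mathcal S$. This tree is finite but arbitrarily large. It has root $s_0$ and levels $0,\dots,H$, and the states on level $H$ are terminal. A nonterminal state $s$ has an action set $\mathcal A(s)$ with $1\le|\mathcal A(s)|\le A$. Each pair $(s,a)$ has a nonempty set $\mathrm{ch}(s,a)$ of children on the next level, and every state other than $s_0$ is a child of exactly one pair. Any finite layered state space can be unrolled into this form.

For each pair we fix a nonempty closed convex set $\mathcal P(s,a)$ of distributions on $\mathrm{ch}(s,a)$. We write $P\in\mathcal P$ if $P(s,a)\in\mathcal P(s,a)$ for all pairs. This covers known transitions, total variation balls around a nominal model, and unrestricted transitions.

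An environment is a Markov decision process (MDP) $M$ with a kernel $P_M\in\mathcal P$ and rewards $R_M(s,a)\ge0$. Every trajectory, from any state, has total reward at most $1$. We write $V_M^\pi(s)$ for the value of $\pi$ from $s$, and $V_M^\star(s)$ for the optimal value. Finally, $[n]=\{1,\dots,n\}$.

### 3.1 Problem Settings

A *profile* is a function $\gamma:\mathcal S\to[0,1]$. A *specification* is a triple $(\mathcal S,\mathcal P,\gamma)$.

**Condition 1 ($\gamma$-Proximity).** *A distribution $\mathcal D$ over environments satisfies this condition with a deterministic policy $\pi^\star$ if*
$$V_M^{\pi^\star}(s)\ \ge\ V_M^\star(s)-\gamma(s)$$
*for every state $s$ and every $M$ in the support of $\mathcal D$.*

The shared policy requirement of Strong Proximity is $\gamma\equiv\alpha$. That of Weak Proximity is $\gamma(s_0)=\alpha$ and $\gamma=1$ elsewhere.

An *instance* consists of such a $\mathcal D$ and $\pi^\star$, together with a class $\Pi\ni\pi^\star$ of deterministic policies. The learner knows the specification and $\Pi$, and may sample environments independently from $\mathcal D$. Some dependence on $\Pi$ is unavoidable, because one random transition followed by a binary choice already contains binary classification.

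**Average Performance Setting.** After training, the learner returns a possibly randomized policy $\pi$, which need not lie in $\Pi$. Its *error* is
$$\mathbb E_{M\sim\mathcal D}\big[V_M^{\pi^\star}(s_0)-V_M^{\pi}(s_0)\big].$$
Its suboptimality against the best policy for $\mathcal D$ lies between the error and the error plus $\gamma(s_0)$.

**Meta RL Setting.** After training, the learner makes $q$ generative model queries to a fresh $M\sim\mathcal D$ and then chooses $\pi$. Such a query returns $R_M(s,a)$ and a sample from $P_M(s,a)$ for any chosen pair. The error is defined as above, so $q=0$ is the Average Performance setting.

We use two query models for training.

**Weak Query Model (WQM) With A Value Oracle.** The learner runs episodes from $s_0$ in sampled environments. As in [MLR21], it may call an oracle satisfying $V_M^\star(s)-\beta\le\widehat V_M(s)\le V_M^\star(s)$. We may assume $\widehat V_M\ge0$. Each action and each call counts as one query.

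**Arbitrary Query Model (AQM).** Each query is either a generative model query or an arbitrary yes/no question about one sampled environment. Environments may be revisited adaptively.

Under AQM, an oracle with $b$-bit answers costs $b$ queries. This includes optimal actions, optimal values to accuracy $2^{-b}$, and the parameters of any policy trained on a single environment. Counting bits is necessary, since one exact real number could encode an entire MDP.

### 3.2 Checkpoint Proximity

A *checkpoint set* is a set $C\subseteq\mathcal S$ containing $s_0$ and all terminal states. A *segment* is a path from one checkpoint to the next. For nonterminal $s$, define
$$w(s)=\sum_{a\in\mathcal A(s)}\ \max_{s'\in\mathrm{ch}(s,a)}\bar w(s'),\qquad 
\bar w(s')=\begin{cases}1,&s'\in C,\\ w(s'),&s'\notin C.\end{cases}$$
Thus $w(s)$ counts the action sequences from $s$ to the next checkpoint under the worst realization of the transitions. The *width* of $C$ is $\max_s w(s)$.

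Given $P\in\mathcal P$, set $J=0$ at terminal states, and otherwise
$$J(s)=\min\Big\{1,\ \gamma(s)\mathbf 1\{s\in C\setminus\{s_0\}\}+\max_a\mathbb E_{s'\sim P(s,a)}J(s')\Big\}.$$
The *cost* of $C$ under $P$ is $J_{C,P}=J(s_0)$. It is the largest expected sum of $\gamma$ over the checkpoints visited, with the remaining sum capped at $1$ at each state. For integers $n\ge A$, let
$$\boxed{\ \Gamma_n=\max_{P\in\mathcal P}\ \ \min_{C\text{ of width at most }n}\ J_{C,P}.\ }$$

**Condition 2 (Checkpoint Proximity).** *A family of specifications satisfies this condition with parameter $\Delta\ge0$ if, for every member and every $\epsilon\in(0,1)$, we have $\Gamma_n\le\Delta+\epsilon$ for some $n$ bounded by a fixed polynomial in $H$, $A$ and $1/\epsilon$.*

## 4 Main Results

Sections 4.1 and 4.2 give the lower and upper bounds. Section 4.3 combines them and evaluates $\Gamma_n$ in examples.

### 4.1 Lower Bound

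**Theorem 1.** *Fix any specification and any $n\ge A$. There exist $P\in\mathcal P$ and a class $\Pi$ of at most $n$ policies with the following property. Consider any randomized learner that makes $N\ge1$ training queries under AQM and $q\ge0$ test-time queries. There is an instance with class $\Pi$, in which all environments have kernel $P$, on which its expected error is at least*
$$\Gamma_n-15\sqrt{\frac{(H+q)N}{n}}.$$
*Moreover, there are unit norm features in dimension $2AH^2+1$ under which every policy in $\Pi$ is linear.*

The proof is in Appendix A. The difficulty is that the tree and the profile are given, so we cannot design a convenient hard example. All we know is that no narrow checkpoint set is cheap.

From this fact we construct $n$ policies and $n$ pairwise disjoint sets of prizes. Policy $i$ earns at least $\Gamma_n$ from its own prizes. It also satisfies $\gamma$-Proximity at every state, whichever other prize sets are present. Each environment then contains one hidden common prize set and many random decoy sets. Within one environment the common set looks like a decoy, and comparing environments to find it takes many queries.

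The conditions in [MLR21] also bound the variation of transitions and rewards between environments. Our transitions do not vary. To make every reward at most $1/H$, append $H$ forced steps and pay each prize in equal installments during them. This changes the query bound only by factors polynomial in $H$.

### 4.2 Upper Bound

For a distribution $p$ on $\Pi$, let $\pi[p,C]$ be the policy that draws a fresh member of $\Pi$ from $p$ at each checkpoint and follows it to the next one. For a segment $\sigma$, let $p(\sigma)$ be the mass of the policies that agree with all actions on $\sigma$.

A *plan* is a pair $(C,C_\bot)$, where $C$ has width at most $n$ and $C_\bot$ is a set of nonterminal checkpoints other than $s_0$. The learner stops using an episode when it reaches $C_\bot$. Given a trajectory, let $s_0=c_0,c_1,\dots,c_m$ be its checkpoints up to the first one that is terminal or lies in $C_\bot$. The *toll* of the trajectory is
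$$\sum_{j=1}^{m-1}\gamma(c_j)+\mathbf 1\{c_m\in C_\bot\}.$$
Lemma 5 provides, for every $p$, a distribution $\mu_p$ over plans whose expected toll is at most $\Gamma_n$ under every $P\in\mathcal P$. Computing $\mu_p$ requires no queries.

**Algorithm 1.**

1. Let $p_1$ be uniform on $\Pi$, and let $\eta=\sqrt{2\ln|\Pi|/(TH^2n)}$.
2. For $t=1,\dots,T$:
   - Draw $(C,C_\bot)\sim\mu_{p_t}$ and $M\sim\mathcal D$. Run $\pi_t=\pi[p_t,C]$ in $M$ for one episode.
   - For $j\in[m]$, let $\sigma_j$ be the segment from $c_{j-1}$ to $c_j$. Let $y_j$ be its reward plus $\widehat V_M(c_j)$.
   - Set $L_t(\pi)=\sum_{j=1}^m(1-y_j)\,\mathbf 1\{\pi\text{ agrees with }\sigma_j\}/p_t(\sigma_j)$.
   - Set $p_{t+1}(\pi)\propto p_t(\pi)\exp(-\eta L_t(\pi))$.
3. Return $\pi_t$ for a uniformly random $t\in[T]$.

**Theorem 2.** *Fix any specification and any $n\ge A$. On every instance, Algorithm 1 uses $T$ episodes and at most $HT$ oracle calls under WQM, and its expected error is at most*
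$$\Gamma_n+\beta H+H\sqrt{\frac{2n\ln|\Pi|}{T}}.$$

The proof is in Appendix B. The bound does not depend on the number of states or on how much the rewards vary. Since $\Gamma_n$ is a maximum over single kernels, unknown transitions that vary between environments force no more error than the worst known, shared kernel in $\mathcal P$.

For linear policies in dimension $d$ with fixed tie-breaking, counting sign patterns gives $\ln|\Pi|=O(dH\log(A|\mathcal S|))$. So both theorems apply to linear policies whenever states have descriptions of polynomial length.

The proof uses Condition 1 for $M$ only at states that $M$ can reach. The environments may therefore have disjoint observations. If $\pi^\star$ is an unknown feature map followed by an unknown policy, the cost is logarithmic in the number of candidates for each. This gives a positive result for the representation learning problem raised in [MLR21].

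With shared deterministic transitions, no policy class is needed.

**Proposition 1.** *Suppose every pair has exactly one child, and let $\Pi$ contain all deterministic policies. Then expected error $\Gamma_n+\beta H+\epsilon$ is attainable under WQM with $O(H^3n\epsilon^{-2}\log(2nH/\epsilon))$ episodes.*

### 4.3 A Necessary & Sufficient Condition

Call error $\Delta$ *tractable* for a family of specifications if, for every $\epsilon\in(0,1)$, expected error $\Delta+\epsilon$ is attainable on all instances with a number of queries polynomial in $H$, $A$, $\log|\Pi|$ and $1/\epsilon$.

**Theorem 3.** *For every family of specifications and every $\Delta\ge0$, the following are equivalent.*

*(a) The family satisfies Checkpoint Proximity with parameter $\Delta$.*

*(b) Error $\Delta$ is tractable in the Average Performance setting under WQM, given a value oracle with $\beta=\epsilon/(3H)$.*

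*(c) Error $\Delta$ is tractable in the Average Performance setting under AQM.*

*(d) Error $\Delta$ is tractable in the Meta RL setting with training under AQM.*

The equivalence of (b) and (c) addresses the reservation in [MLR21]. No stronger way of solving individual environments, with answers of polynomial length, moves the boundary of tractability.

When agreement at each state is either exact or absent, the condition reduces to a single width.

**Corollary 1.** *Suppose $\gamma$ takes values in $\{0,1\}$ and the transitions are unrestricted. Let $Z$ consist of $s_0$, the terminal states, and the states with $\gamma=0$. Then $\Gamma_n=0$ if $Z$ has width at most $n$, and $\Gamma_n=1$ otherwise.*

Interpolating at random between Strong and Weak Proximity gives a sharp threshold.

**Corollary 2.** *On the deterministic binary tree, set $\gamma(s_0)=0$. At the other states, independently set $\gamma=1$ with a fixed probability $\lambda$, and $\gamma=0$ otherwise. With probability tending to $1$ as $H\to\infty$, the width of $Z$ is $O(H^3)$ if $\lambda\le1/2$, and $2^{\Omega(H)}$ if $\lambda>1/2$.*

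If the tolerance depends only on time, $\Gamma_n$ is the solution of a shortest path problem.

**Corollary 3.** *Suppose every nonterminal state has $A\ge2$ actions, and $\gamma=\gamma_h$ on level $h$. Let $\ell=\lfloor\log_An\rfloor$. For every $\mathcal P$,*
$$\Gamma_n=\min\Big\{1,\ \min\sum_{j=1}^{m-1}\gamma_{h_j}\Big\},$$
*where the inner minimum is over sequences $0=h_0<\dots<h_m=H$ with all gaps at most $\ell$.*

For Weak Proximity this gives $\Gamma_n=1$ whenever $n<A^H$. For Strong Proximity it gives $\Gamma_n=\min\{1,\alpha(\lceil H/\ell\rceil-1)\}$. Hence the $\alpha H$ term in the upper bound of [MLR21], whose tightness was left open there, can be improved by a logarithmic factor and no more with polynomially many queries.

## 5 Discussion

Weak and Strong Proximity are the two ends of a range of conditions, and one quantity governs that whole range. A learner can search exhaustively across a narrow region where the environments disagree. To cross a wide region, it must trust the individual solutions at some states and pay the tolerance there. Theorem 1 shows that no other strategy does better in the worst case.

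The characterization has three limits.

- It concerns queries. Algorithm 1 is not computationally efficient in general.
- It takes the worst case over policy classes of a given size. A particular class may be easier.
- The lower bound treats distinct histories as distinct states. If histories are known to merge, Theorem 2 still applies after unrolling, but the extra structure may permit better guarantees.

We also assume that the learner knows which profile holds. With stochastic transitions, this assumption cannot be dropped.

**Proposition 2.** *For every $m\ge2$ there exist a tree with $H=m+1$ and $A=3$, a known kernel, a class of $2^m$ policies, and a set of profiles, each with $\gamma(s_0)=0$ and $\Gamma_7=0$, such that the following holds. Suppose a learner is told only that one of these profiles applies, and makes $N$ generative model or exact value queries. Then its expected error in the Average Performance setting is at least $1/2-(3N+1)2^{-m}$ on some instance.*

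It remains open which sets of profiles allow adaptation at polynomial cost.

## A Lower Bound Proof Details

Fix a kernel $P$ attaining the maximum in $\Gamma_n$. One exists by compactness and continuity. Write $\mathbb E_{s,a}$ for expectation over $s'\sim P(s,a)$.

### A.1 Construction Details

**Lists And Slots.** Working upward from the leaves, we give each state a list
$$1\ge F_1(s)\ge\dots\ge F_n(s)\ge0.$$
At terminal states, all entries are zero. At a nonterminal state $s$ with $b$ actions, put $f_a(j)=\mathbb E_{s,a}F_j(s')$, and form the following sequence of *slots*.

- First come $b-1$ *prize slots*, labeled by distinct actions. Each has value $+\infty$.
- Then come the *ordinary slots* $(a,j)$, for $a\in\mathcal A(s)$ and $j\in[n]$. Slot $(a,j)$ has value $f_a(j)$. They are sorted by decreasing value, with ties broken in favor of smaller $j$.

The ordinary slots of each action thus appear in the order $(a,1),(a,2),\dots$. Let $G_k(s)$ be the value of the $k$th slot, and define
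$$F_k(s)=\min\{1,\ \gamma(s)+G_n(s),\ G_k(s)\}.$$
Since $n\ge b$, we have $G_n(s)\le1$. Hence
$$F_n(s)=G_n(s),\qquad F_1(s)\le F_n(s)+\gamma(s).\tag{1}$$
As in the highest averages methods of apportionment [BY82], one ordering of the slots serves all budgets $k$ simultaneously.

**Lemma 1.** *We have $\Gamma_n\le F_n(s_0)$. Also, $f_a(n)\le F_n(s)$ for every pair $(s,a)$.*

**Proof.** We prove the following by upward induction. For each $s\ne s_0$ and $k\in[n]$, checkpoints can be chosen in the subtree at $s$ so that $w\le n$ throughout the subtree, $\bar w(s)\le k$, and $J(s)\le F_k(s)$. This is clear for terminal states.

Let $s$ be nonterminal, and fix $r$ with $b\le r\le n$. Let $k_a-1$ be the number of ordinary slots of action $a$ among the first $r-1$ slots. Then $\sum_ak_a=r$. Slot $(a,k_a)$ is not among the first $r-1$ slots, so $f_a(k_a)\le G_r(s)$. Taking $r=n$ and using (1) proves the second assertion.

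Apply the induction hypothesis with budget $k_a$ to each child of $(s,a)$. This gives
$$w(s)\le r,\qquad \max_a\mathbb E_{s,a}J(s')\le G_r(s).$$
If $F_k(s)=G_k(s)$, then $k\ge b$, and we take $r=k$ and leave $s$ out of $C$. Otherwise we take $r=n$ and put $s$ in $C$. Either choice completes the induction step. At $s_0$, taking $r=n$ gives a checkpoint set of width at most $n$ and cost at most $F_n(s_0)$. $\square$

**Prize Amounts.** Next we choose the amount $U(s)$ paid by a prize at $s$.

**Lemma 2.** *There is a function $U:\mathcal S\to[0,1]$ such that, for all pairs $(s,a)$ and all $j\in[n]$:*

*(i) $F_n(s)\le U(s)\le F_n(s)+\gamma(s)$;*

*(ii) $\mathbb E_{s,a}U(s')\le U(s)$;*

*(iii) $\mathbb E_{s,a}\min\{U(s'),F_j(s')\}\ge\min\{U(s),f_a(j)\}$.*

**Proof.** Extend $F_\kappa$ and $f_a(\kappa)$ to real $\kappa\in[1,n]$ by linear interpolation. Set $U(s_0)=F_n(s_0)$ and proceed downward.

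Suppose $U(s)\ge F_n(s)$ has been defined. For each action $a$, let $\kappa$ be the least number in $[1,n]$ with $f_a(\kappa)\le U(s)$. It exists by Lemma 1. Set $U(s')=F_\kappa(s')$ for all $s'\in\mathrm{ch}(s,a)$.

Then $F_n\le U\le F_1$ everywhere, so (i) follows from (1). Part (ii) holds by the choice of $\kappa$. The left side of (iii) equals $f_a(\max\{\kappa,j\})$. If $\kappa\le j$, this is $f_a(j)$. If $\kappa>j$, then $\kappa>1$, and continuity gives $f_a(\kappa)=U(s)$. $\square$

For a set $B$ of pairs and a deterministic policy $\pi$, define the value of the first prize met by $\pi$. Set $v_B^\pi=0$ at terminal states, and otherwise
$$v_B^\pi(s)=\begin{cases}U(s),&(s,\pi(s))\in B,\\ \mathbb E_{s,\pi(s)}v_B^\pi(s'),&\text{otherwise.}\end{cases}$$
Upward induction using Lemma 2(ii) gives $v_B^\pi\le U$. A second induction then gives
$$v_B^\pi\le v_{B'}^\pi\le U\qquad\text{whenever }B\subseteq B'.\tag{2}$$

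**Policies And Prize Sets.** The next lemma is the main step.

**Lemma 3.** *There exist deterministic policies $\pi_1,\dots,\pi_n$ and pairwise disjoint sets of pairs $B_1,\dots,B_n$ such that*
$$v_{B_i}^{\pi_i}(s)\ge F_n(s)\qquad\text{for all }i\in[n]\text{ and all }s\in\mathcal S.$$
*These policies are linear under unit norm features in dimension $2AH^2+1$.*

**Proof.** We work downward. A state $s$ on level $h$ carries nested sets
$$K_0(s)\subseteq K_1(s)\subseteq\dots\subseteq K_h(s)=[n].$$
The set $K_j(s)$ will contain those $i$ for which $\pi_i$, started at the level $j$ ancestor of $s$, follows the path to $s$ without meeting $B_i$.

At a nonterminal $s$, assign the indices in $[n]$ bijectively to the first $n$ slots, so that each $K_j(s)$ occupies the first $|K_j(s)|$ slots. This is possible because the sets are nested. Let $\pi_i(s)$ be the action of the slot assigned to $i$. If that slot is a prize slot, put $(s,\pi_i(s))$ in $B_i$. For $s'\in\mathrm{ch}(s,a)$ and $j\le h$, set
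$$K_j(s')=\{i\in K_j(s):\ i\text{ has an ordinary slot of action }a\},$$
and set $K_{h+1}(s')=[n]$. Each pair labels at most one prize slot, so the sets $B_i$ are disjoint.

We claim that
$$i\in K_j(s)\text{ and }k=|K_j(s)|\quad\Longrightarrow\quad v_{B_i}^{\pi_i}(s)\ge\min\{U(s),F_k(s)\}.\tag{3}$$
We argue by upward induction. At terminal states both sides are zero. If $i$ has a prize slot, the left side is $U(s)$.

Otherwise $i$ has an ordinary slot of some action $a$. The ordinary slots of this action among the first $k$ slots are $(a,1),\dots,(a,k')$ for some $k'\ge1$. Therefore $f_a(k')\ge G_k(s)\ge F_k(s)$. Every $s'\in\mathrm{ch}(s,a)$ satisfies $i\in K_j(s')$ and $|K_j(s')|=k'$. By the induction hypothesis and Lemma 2(iii),
$$v_{B_i}^{\pi_i}(s)\ge\mathbb E_{s,a}\min\{U(s'),F_{k'}(s')\}\ge\min\{U(s),f_a(k')\}\ge\min\{U(s),F_k(s)\}.$$
This proves (3). Taking $j=h$ and using $U\ge F_n$ gives the value bound.

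For linearity, we use the freedom left in the assignment. Call the sets $K_j(s)\setminus K_{j-1}(s)$, with $K_{-1}=\varnothing$, the *groups* at $s$. The *label* of an index is its action together with the kind of its slot, so there are at most $2A$ labels. Within each group, listed in increasing order, assign the slots so that equal labels are consecutive.

Call $i<n$ a *break* at $s$ if $i$ and $i+1$ differ in group or in label. There are at most $H$ groups, so at most $2AH$ breaks occur within groups. The group of an index at a child is determined by its group and label at the parent. Hence every break between groups at a child is already a break at the parent. The root has one group, so every nonterminal state has at most $2AH^2$ breaks.

It follows that $i\mapsto\mathbf 1\{\pi_i(s)=a\}$ changes value at most $2AH^2$ times. Placing a simple root at $i+\frac12$ for each change gives a nonzero polynomial of degree at most $2AH^2$. Choose its sign so that it is positive at $i$ when $\pi_i(s)=a$, and negative otherwise. Let $\phi(s,a)$ be its normalized coefficient vector, and let $\theta_i$ be the normalization of $(1,i,\dots,i^{2AH^2})$. Then $\pi_i(s)$ is the unique maximizer of $\phi(s,a)^\top\theta_i$. $\square$

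**The Environments.** Let $\Pi=\{\pi_1,\dots,\pi_n\}$. For $X\subseteq[n]$, put $B_X=\bigcup_{i\in X}B_i$. The MDP $M_X$ has kernel $P$. It pays $U(s)$ at $(s,a)$ if this pair lies in $B_X$ and no earlier pair on the path from $s_0$ does. All other rewards are zero. Every trajectory therefore earns at most $1$.

Fix $\rho\in(0,1)$. Under $\mathcal D_0$, each index belongs to $X$ independently with probability $\rho$. For $i\in[n]$, let $\mathcal D_i$ be $\mathcal D_0$ conditioned on $i\in X$.

**Verifying $\gamma$-Proximity.** Let $i\in X$. If the path to $s$ has already met $B_X$, every policy has value zero from $s$. Otherwise $V_{M_X}^\pi(s)=v_{B_X}^\pi(s)$ for every deterministic $\pi$. In that case (2) and Lemmas 2 and 3 give
$$V_{M_X}^{\pi_i}(s)\ \ge\ F_n(s)\ \ge\ U(s)-\gamma(s)\ \ge\ V_{M_X}^\star(s)-\gamma(s).$$
So $\mathcal D_i$ satisfies Condition 1 with $\pi^\star=\pi_i$. By Lemma 1, we also have
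$$V_{M_X}^{\pi_i}(s_0)\ge\Gamma_n.\tag{4}$$

### A.2 Hiding The Common Index

Consider a deterministic learner that asks $N$ yes/no questions, each about one of the independent sets $X_1,\dots,X_N$. Let $\tau$ be its string of answers. Write $\mathbb P_i$ and $\mathbb E_i$ when the sets are drawn from $\mathcal D_i$.

**Lemma 4.** *For any functions $W_1,\dots,W_n$ of $\tau$ with values in $[0,1]$,*
$$\sum_{i=1}^n\mathbb E_iW_i\ \le\ 3\sum_{i=1}^n\mathbb E_0W_i+\frac{31N}{\rho}.$$

**Proof.** For $x\ge0$, define
$$\psi(x)=x\ln x-x+1,\qquad g(x)=\frac{(x-1)^2}{1+x}=x-3+\frac4{1+x}.$$
Since $\psi''(x)=1/x$, Taylor's theorem gives $g\le2\psi$.

Fix $i$. Let
$$u_j^t=\frac{\mathbb P_0(i\in X_j\mid\text{first }t\text{ answers})}{\rho},\qquad \Lambda^t=\prod_ju_j^t,\qquad \Phi_i^t=\sum_j\psi(u_j^t).$$
Each string of answers restricts $(X_1,\dots,X_N)$ to a product set. This has two consequences. First, $\Lambda^N=\mathbb P_i(\tau)/\mathbb P_0(\tau)$. Second, a question about $X_j$ changes only $u_j$, multiplying it by a variable $Y\ge0$ with conditional mean $1$ under $\mathbb P_0$. Thus $\Lambda$ is a martingale starting at $1$, and $\Phi_i$ is a nonnegative submartingale starting at $0$.

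In such a step, the conditional expected increase of $\Phi_i$ is $u_j\,\mathbb E\psi(Y)$. If the current value of $\Lambda$ is $z$, the conditional expected increase of $g(\Lambda)$ is
$$4\,\mathbb E\,\frac{z^2(Y-1)^2}{(1+z)^2(1+zY)}\ \le\ 4\,\mathbb Eg(Y)\ \le\ 8\,\mathbb E\psi(Y).$$
Here we used $z^2(1+Y)\le(1+z)^2(1+zY)$.

Let $\nu$ be the first time that some $u_j<1/2$, or $N$ if there is no such time. Comparing the two increments before $\nu$ gives
$$\mathbb E_0g(\Lambda^\nu)\le16\,\mathbb E_0\Phi_i^\nu.$$
On the event $\nu<N$, we have $\Phi_i^\nu\ge\psi(1/2)>1/7$. The second formula for $g$ and the martingale property therefore give
$$\mathbb E_0\big[g(\Lambda^N)-g(\Lambda^\nu)\big]\le4\,\mathbb P_0(\nu<N)\le28\,\mathbb E_0\Phi_i^\nu.$$
Hence $\mathbb E_0g(\Lambda^N)\le44\,\mathbb E_0\Phi_i^N$. Since $x\le3+g(x)$,
$$\mathbb E_iW_i=\mathbb E_0[\Lambda^NW_i]\le3\,\mathbb E_0W_i+44\,\mathbb E_0\Phi_i^N.\tag{5}$$

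The relative entropy of $\mathrm{Ber}(\rho u)$ with respect to $\mathrm{Ber}(\rho)$ equals $\rho\psi(u)+(1-\rho)\psi\big(\frac{1-\rho u}{1-\rho}\big)$, which is at least $\rho\psi(u)$. Under $\mathbb P_0$, the bits $\mathbf 1\{i\in X_j\}$ are independent. Their mutual informations with $\tau$ therefore sum to at most the entropy of $\tau$, and
$$\rho\sum_i\mathbb E_0\Phi_i^N\ \le\ \sum_{i,j}I\big(\mathbf 1\{i\in X_j\};\tau\big)\ \le\ N\ln2.$$
Sum (5) over $i$ and use $44\ln2<31$. $\square$

### A.3 Proof Of Theorem 1

Put $Q=H+q$. If $15\sqrt{QN/n}\ge1$, the result follows from (4) for any $\rho$, because no policy earns more than $1$. Otherwise choose $\rho=\sqrt{31N/(nQ)}<1$.

The kernel $P$ is fixed, and the reward at $(s,a)$ is either $0$ or $U(s)$. A generative model query can therefore be simulated by one yes/no question and internal randomness. Condition on all internal randomness used in training. At most $N$ environments are queried, so after relabeling them we are in the setting of Lemma 4.

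Given $\tau$, run the test-time procedure on the MDP with kernel $P$ and zero rewards. Then run the returned policy for one episode. Let $E$ be the random set of pairs queried or visited, so that $|E|\le Q$. Define
$$W_i(\tau)=\Pr(E\cap B_i\ne\varnothing\mid\tau).$$
Since the sets $B_i$ are disjoint, $E$ meets at most $Q$ of them. In particular, $\sum_iW_i\le Q$.

Couple this run with the run on the actual test environment $M_X$, using the same internal randomness and transition samples. If $E\cap B_X=\varnothing$, the runs coincide and the learner earns nothing. Under $\mathcal D_i$, each index other than $i$ lies in $X$ with probability $\rho$, independently of $E$. So the learner's expected value is at most $\mathbb E_iW_i+\rho Q$.

By Lemma 4, the average of this bound over $i\in[n]$ is at most
$$\frac{3Q}{n}+\frac{31N}{\rho n}+\rho Q=\frac{3Q}{n}+2\sqrt{\frac{31QN}{n}}\le15\sqrt{\frac{QN}{n}}.$$
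The same bound holds after averaging over the training randomness, so it holds for some fixed $i$. Comparing with (4) proves the error bound. Lemma 3 supplies the features. $\square$

## B Upper Bound Proof Details

The best checkpoint set depends on the kernel, which is unknown and may change in every episode. Randomizing the plan removes this dependence.

**Lemma 5.** *For every distribution $p$ on $\Pi$, there is a distribution $\mu_p$ over plans with the following property. Under every $P\in\mathcal P$, drawing $(C,C_\bot)\sim\mu_p$ and running $\pi[p,C]$ has expected toll at most $\Gamma_n$.*

**Proof.** First fix $P$. Choose $C$ of width at most $n$ with $J_{C,P}\le\Gamma_n$, and let
$$C_\bot=\{s\in C\setminus\{s_0\}:J(s)=1\}.$$
Outside $C_\bot$, the cap in the definition of $J$ has no effect. By upward induction, the expected remaining toll from $s$, if $C_\bot$ has not been visited earlier, is at most $J(s)$ under any policy. So each $P$ admits a plan with expected toll at most $\Gamma_n$.

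We now exchange the order of the choices, using realization weights as in Kuhn's theorem [Kuh53]. Let $x_P(s)$ be the product of the transition probabilities along the path to $s$. For a fixed plan and fixed $p$, the expected toll is linear in $x_P$.

The set $\{x_P:P\in\mathcal P\}$ is compact. To see that it is convex, let $x=\lambda x_P+(1-\lambda)x_{P'}$, and define
$$P''(s,a)=\frac{\lambda x_P(s)P(s,a)+(1-\lambda)x_{P'}(s)P'(s,a)}{x(s)}.$$
When $x(s)=0$, use any member of $\mathcal P(s,a)$. Then $P''\in\mathcal P$ and $x=x_{P''}$. There are finitely many plans, so the minimax theorem for bilinear functions on compact convex sets yields $\mu_p$. $\square$

### B.1 Proof Of Theorem 2

For a nonterminal checkpoint $c$, follow $\pi^\star$ in $M$ from $c$ to the next checkpoint $c'$. Let $Q_M(c)$ be the expectation of the reward collected plus $\widehat V_M(c')$. Since $\widehat V_M\ge V_M^{\pi^\star}-\beta$, Condition 1 gives
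$$Q_M(c)\ \ge\ V_M^{\pi^\star}(c)-\beta\ \ge\ \widehat V_M(c)-\gamma(c)-\beta.$$
Apply the first inequality at $c_0$, and both inequalities at $c_1,\dots,c_{m-1}$. The intermediate oracle values cancel against those in the $y_j$. Rewards are nonnegative and $\widehat V_M(c_m)\le\mathbf 1\{c_m\in C_\bot\}$. Hence every episode satisfies
$$V_M^{\pi^\star}(s_0)-(\text{total reward})\ \le\ \text{toll}+\beta H+\sum_{j=1}^m\big(Q_M(c_{j-1})-y_j\big).\tag{6}$$

We bound the last sum by the regret of the update. The bound on total reward gives $y_j\in[0,1]$, so $L_t\ge0$. By definition,
$$\langle p_t,L_t\rangle=\sum_j(1-y_j).$$

Condition on $p_t$, the plan, $M$, and the trajectory up to the start $c$ of one of the segments used. A segment $\sigma$ from $c$ then has probability $P_M(\sigma)p_t(\sigma)$, where $P_M(\sigma)$ is the product of its transition probabilities. Since $p_t(\pi^\star)>0$, the expected contribution of this segment to $L_t(\pi^\star)$ is $1-Q_M(c)$. Summing over segments gives
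$$\mathbb E\big[\langle p_t,L_t\rangle-L_t(\pi^\star)\big]=\mathbb E\sum_{j=1}^m\big(Q_M(c_{j-1})-y_j\big).\tag{7}$$

Under the same conditioning,
$$\mathbb E\big[1/p_t(\sigma)\big]\le\sum_{\sigma\text{ from }c}P_M(\sigma)\le w(c)\le n.$$
The middle inequality follows by induction from the definition of $w$. There are at most $H$ segments, so Cauchy–Schwarz gives $\langle p_t,L_t^2\rangle\le H\sum_j1/p_t(\sigma_j)$. Therefore
$$\mathbb E\langle p_t,L_t^2\rangle\le H^2n.\tag{8}$$

For $x\ge0$ we have $e^{-x}\le1-x+x^2/2$. Consequently,
$$-\ln|\Pi|-\eta\sum_tL_t(\pi^\star)\ \le\ \sum_t\ln\langle p_t,e^{-\eta L_t}\rangle\ \le\ -\eta\sum_t\langle p_t,L_t\rangle+\frac{\eta^2}{2}\sum_t\langle p_t,L_t^2\rangle.$$
By (8) and the choice of $\eta$, the average of (7) over $t$ is at most $H\sqrt{2n\ln|\Pi|/T}$. If $|\Pi|=1$, this holds because (7) is zero.

Finally, take expectations in (6) and average over $t$. Given $p_t$, the plan is independent of $M$, so Lemma 5 bounds the expected toll by $\Gamma_n$. $\square$

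### B.2 Proof Of Proposition 1

Assume $\Gamma_n<1$, since otherwise there is nothing to prove. Take an optimal $C$, and let $C_\bot=\varnothing$. Transitions are deterministic, so a state with $J=1$ would force $J(s_0)=1$. The cap is therefore never reached, and every trajectory has toll at most $\Gamma_n$.

We build a path one segment at a time, extending the one-step procedure of [MLR21]. At the current checkpoint $c$ there are $w(c)\le n$ segments. For each of them, use fresh environments to estimate $\mathbb E_M[y]$ to accuracy $\epsilon/(4H)$, where $y$ is its reward plus the oracle value at its end. Append the segment with the largest estimate.

By Hoeffding's inequality, $O(H^2\epsilon^{-2}\log(2nH/\epsilon))$ episodes per segment make all estimates accurate with probability at least $1-\epsilon/2$. One candidate is the segment taken by $\pi^\star$. On this event, the chosen segment therefore satisfies $\mathbb E_M[y]\ge\mathbb E_MQ_M(c)-\epsilon/(2H)$. Averaging (6) over $M$ bounds the error by $\Gamma_n+\beta H+\epsilon/2$. The failure event adds at most $\epsilon/2$. $\square$

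## C Characterization Proof Details

### C.1 Proof Of Theorem 3

**(a) implies (b).** Choose a polynomially bounded $n$ with $\Gamma_n\le\Delta+\epsilon/3$. Apply Theorem 2 with $T\ge18H^2n\ln|\Pi|/\epsilon^2$.

**(b) implies (c).** A generative model simulates episodes. Binary search implements each oracle call with $\lceil\log_2(1/\beta)\rceil$ yes/no questions.

**(c) implies (d).** Take $q=0$.

**(d) implies (a).** Apply the assumed learner to the class in Theorem 1. Its budgets $N$ and $q$ are polynomial in $H$, $A$, $\log n$ and $1/\epsilon$. Hence some $n\ge A$, polynomial in $H$, $A$ and $1/\epsilon$, satisfies $15\sqrt{(H+q)N/n}\le\epsilon$. Theorem 1 then gives $\Gamma_n\le\Delta+2\epsilon$. Rescaling $\epsilon$ finishes the proof. $\square$

### C.2 Proof Of Corollary 1

The set $Z$ has cost zero, which proves the first case. Now suppose $w_Z(s)>n$ for some $s$, where the subscript names the checkpoint set. Choose a deterministic $P$ under which $s$ is reachable, and which, at and below $s$, always moves to a child maximizing $\bar w_Z$.

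A set $C$ with cost below $1$ contains no reachable state outside $Z$. Upward induction gives $\bar w_C\ge\bar w_Z$ at all reachable states strictly below $s$. Hence $w_C(s)\ge w_Z(s)>n$. Every set of width at most $n$ thus has cost $1$. $\square$

### C.3 Proof Of Corollary 2

Let $\lambda\le1/2$ and $\delta=1/(2(H+1)^2)$. For a state $s\ne s_0$ with $r$ levels below it, put $x_r=\mathbb E(1+\delta)^{\bar w_Z(s)}-1$. Then $x_0=\delta$, and
$$x_r=(1-\lambda)\delta+\lambda(2x_{r-1}+x_{r-1}^2)\le\delta+x_{r-1}+\tfrac12x_{r-1}^2.$$
By induction, $x_r\le2(r+1)\delta\le1$. Markov's inequality gives $\Pr(\bar w_Z(s)\ge t)\le2(1+\delta)^{-t}$. A union bound over fewer than $2^{H+1}$ states shows that all these values are $O(H^3)$ with probability $1-o(1)$. The width is at most twice their maximum.

Now let $\lambda>1/2$, and fix a state $s$ on level $\lfloor H/2\rfloor$. Its descendants reached through states with $\gamma=1$ form a branching process with offspring law $\mathrm{Bin}(2,\lambda)$. Generation $r=\lceil H/2\rceil-1$ has mean size $(2\lambda)^r$ and second moment $O_\lambda((2\lambda)^{2r})$. By the Paley–Zygmund inequality, its size is at least $(2\lambda)^r/2$ with probability bounded away from zero. This size is a lower bound on $w_Z(s)$. The $2^{\lfloor H/2\rfloor}$ choices of $s$ give independent trials, so one succeeds with probability $1-o(1)$. $\square$

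### C.4 Proof Of Corollary 3

Taking $C$ to be the union of the levels $h_j$ gives width at most $A^\ell\le n$. This proves the upper bound.

For the lower bound, fix any $C$ of width at most $n$. At each state, choose an action minimizing $\max_{s'\in\mathrm{ch}(s,a)}\bar w(s')$. Every resulting child satisfies $\bar w(s')\le w(s)/A$. A state outside $C$ has $\bar w\ge A$, whereas $n/A^\ell<A$. So consecutive checkpoints on every trajectory of this policy are at most $\ell$ steps apart.

By upward induction, $J(s)$ is at least the smaller of $1$ and the least sum of charges on any trajectory of this policy from $s$. At $s_0$, that sum is at least the inner minimum in the statement. $\square$

## D Auxiliary Proof Details

We prove Proposition 2. The root has one action, which leads to one of $2^m$ contexts $c$ uniformly at random. At each of the next $m$ steps, the actions are $0$, $1$ and *quit*. Quitting leads to a forced path with no further rewards.

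The distribution $\mathcal D$ is a point mass on an MDP determined by a string $x\in\{0,1\}^m$ and one bit $z_c$ for each context. Quitting at step $h$ in context $c$ pays $1$ if $h\equiv z_c\pmod 2$. Playing the whole string $x$ pays $1$ at the last step. All other rewards are zero. The policy $\pi_x$ plays the next bit of $x$ if the bits played so far are a prefix of $x$, and quits otherwise.

Set $\gamma=1$ at the decision states with $h\not\equiv z_c\pmod 2$, and $\gamma=0$ elsewhere. Then $\pi_x$ satisfies Condition 1 and earns $1$ from the root. The states with $\gamma=0$ form a checkpoint set of width at most $3+3+1=7$, so $\Gamma_7=0$.

Draw $x$ and $z$ uniformly. Compare the learner's run with its run on the MDP in which the reward for $x$ is removed. The root, and all decision states before step $m$, have optimal value $1$ in both MDPs. The answers can therefore differ only at a step $m$ state whose history matches the first $m-1$ bits of $x$. The second run is independent of $x$, so the runs differ with probability at most $2N/2^m$.

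In the second run, the learner queries at most $N$ contexts, and $z_c$ remains uniform in all the others. Its policy thus earns at most $1/2+N/2^m$ in expectation from quitting. It completes $x$ with probability at most $2^{-m}$. So the learner's expected value is at most $1/2+(3N+1)2^{-m}$, and some fixed $(x,z)$ attains this bound. $\square$
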